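\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Mr}{\mathcal{M}_{\mathrm{ruc}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Instance-Wise Query Complexity of\\ Least Absolute Deviation Regression via Balanced Weights}
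\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees an $n\times d$ data matrix $A$ and pays for each label it reads. How many labels does a $1+\eps$ approximation to least absolute deviation regression cost \emph{on this particular matrix}? Chen and Derezi\'nski, and independently Parulekar, Parulekar and Price, showed that the worst matrix costs $d/\eps^2$ labels up to logarithmic factors. We introduce a quantity $Q=Q(A,\eps)\le d/\eps^2$ and prove that $O(Q\log\frac{2d}{\eps^2Q})$ queries suffice on every matrix, with constant success probability. This bound is always $O(d/\eps^2)$, and it can beat Lewis weight sampling by a factor of nearly $1/\eps$. We also prove that $Q$ queries are necessary, up to logarithmic factors, on every matrix whose rows of Lewis weight above $\eps^2$ come in identical pairs. Without such a condition, the query complexity is NP-hard to approximate. For robust uniform convergence no condition is needed: $Q$ determines its query complexity on every matrix, up to logarithmic factors.
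\end{abstract}

\section{Introduction}

Let $A$ be a known $n\times d$ matrix with rows $a_1^\top,\ldots,a_n^\top$, and let $y\in\R^n$ be a hidden vector of labels. In least absolute deviation regression ($\ell_1$ regression) one minimizes $L(\beta)=\|A\beta-y\|_1$. If every label is the outcome of an expensive experiment, then the cost of solving this problem is the number of entries of $y$ that are read. The learner has $A$ in hand before the first experiment, so this cost is naturally a function of $A$.

\begin{definition}[Query complexity of a matrix]\label{def:query}
$\Mc(A,\eps,\delta)$ is the least $m$ for which some randomized, possibly adaptive, algorithm does the following. For every $y\in\R^n$, it reads at most $m$ entries of $y$ and, with probability at least $1-\delta$, outputs $\wt\beta$ with $L(\wt\beta)\le(1+\eps)\min_\beta L(\beta)$.
\end{definition}

The main theorem of Chen and Derezi\'nski \cite{CD21} concerns the worst matrix with $d$ columns:
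\begin{equation}\label{eq:CD}
\Omega\big((d+\log(1/\delta))/\eps^2\big)\ \le\ \sup_A\Mc(A,\eps,\delta)\ \le\ O\big(d\log(d/\eps\delta)/\eps^2\big).
\end{equation}
Parulekar, Parulekar and Price \cite{PPP21} obtained the same upper bound, and $O(d\log d/\eps^2)$ for constant $\delta$. Both papers sample rows by their Lewis weights, and both prove the lower bound on a matrix made of repeated coordinate vectors. This leaves two questions. Which matrices are hard? And are Lewis weights the right way to spend a budget of labels on a given matrix?

\subsection{Main Results}

Throughout, $A$ has rank $d$ and no zero rows, which loses no generality. For $\lambda\in\R^n_{>0}$, write
\[
H(\lambda)=A^\top\diag(\lambda)^{-1}A,\qquad p_i(\lambda)=\sqrt{a_i^\top H(\lambda)^{-1}a_i}.
\]
The $\ell_1$ Lewis weights are the unique $w\in\R^n_{>0}$ with $p_i(w)=w_i$ for all $i$. They sum to $d$.

\begin{definition}[Effective dimension]\label{def:Q}
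For a set of rows $I\subseteq[n]$, let
\[
d_A(I)=\sup_{\lambda\in\R^n_{>0}}\frac{\big(\sum_{i\in I}p_i(\lambda)\big)^2}{\|\lambda\|_1},
\qquad\text{and let}\qquad
Q(A,\eps)=\min_{I\subseteq[n]}\Big\{\,n-|I|+\frac{d_A(I)}{\eps^2}\Big\}.
\]
\end{definition}

The two terms are the cost of reading every label outside $I$ and the cost of sampling inside $I$. Up to a factor of $16$, $Q$ is the value of an explicit concave program, and for $\eps\le1/2$ it satisfies
\begin{equation}\label{eq:range}
d/2\ \le\ Q(A,\eps)\ \le\ \sum_{i=1}^n\min\{1,w_i/\eps^2\}\ \le\ d/\eps^2
\end{equation}
(Lemma~\ref{lem:basic}). Call $A$ \emph{$\eps$-paired} if every row of Lewis weight greater than $\eps^2$ occurs an even number of times in $A$. This holds if $\max_iw_i\le\eps^2$, and it holds for any design in which each data point appears twice. Our first main result determines the query complexity of each such matrix up to logarithmic factors.

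\begin{theorem}\label{t:main}
Let $\eps\in(0,1/2]$, $\delta\in(0,1/3]$ and $Q=Q(A,\eps)$. Every matrix $A$ satisfies
\[
\Mc(A,\eps,\delta)\le O\Big(Q\cdot\log\frac{2d}{\eps^2Q}\cdot\log\frac1\delta\Big),
\]
and every $\eps$-paired matrix $A$ satisfies
\[
\Mc(A,\eps,\delta)\ge\Omega\Big(\frac{Q}{\log^2(1/\eps)\,\log(d/\eps)}\Big).
\]
\end{theorem}

All implied constants in this paper are absolute. The theorem goes beyond \eqref{eq:CD} in three ways.
\begin{enumerate}
\item By \eqref{eq:range}, the upper bound is at most $O(d\log(1/\delta)/\eps^2)$. So it implies the upper bound in \eqref{eq:CD} and removes the logarithms of $d$ and $1/\eps$ from it.
\item On individual matrices the gain is polynomial. There are $\eps$-paired matrices on which we use $O(d\log(1/\eps))$ queries, while Lewis weight sampling needs $\Omega(d/\eps)$ even at the best sampling rate (Appendix~\ref{app:examples}).
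\item The lower bound applies matrix by matrix. For instance, \emph{every} matrix with $\max_iw_i\le\eps^2$ has $Q\ge d/(4\eps^2)$, and so is as hard as the worst case up to logarithmic factors.
\end{enumerate}

Chen and Derezi\'nski derive their upper bound from a stronger guarantee. A continuous function $\wt L$ satisfies \emph{robust uniform convergence} if, for a minimizer $\beta^*$ of $L$,
\begin{equation}\label{eq:ruc}
\big|\big(\wt L(\beta)-\wt L(\beta^*)\big)-\big(L(\beta)-L(\beta^*)\big)\big|\le\eps\,L(\beta)\quad\text{for all }\beta\in\R^d.
\end{equation}
Let $\Mr(A,\eps,\delta)$ be the number of queries needed to output such a function with probability $1-\delta$, for every $y$. Our second main result characterizes this number with no assumption on the matrix.

\begin{theorem}\label{t:ruc}
For every matrix $A$ and all $\eps,\delta\in(0,1/6]$,
\[
\Omega\Big(\frac{Q(A,\eps)}{\log^2(1/\eps)\,\log(d/\eps)}\Big)\ \le\ \Mr(A,\eps,\delta)\ \le\ O\Big(Q(A,\eps)\log\frac d{\eps\delta}\Big).
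\]
The upper bound uses non-adaptive queries, and the lower bound allows adaptive ones.
\end{theorem}

In particular, non-adaptive sampling is nearly optimal for regression on every $\eps$-paired matrix. The next proposition, proved in Appendix~\ref{app:examples}, accounts for two features of Theorem~\ref{t:main}. The logarithm in its upper bound is needed. Also, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable quantity can play the role of $Q$ if the pairing condition is simply dropped.

\begin{proposition}\label{p:limits}
(a) For every sufficiently small $\eps$, there is a matrix with $d=\lceil\eps^{-2}\rceil$, $Q=\Theta(d)$ and $\Mc(A,\eps,1/3)=\Omega(Q\log\frac{2d}{\eps^2Q})$.
(b) For every fixed $c$, given $A$ and $\eps$ in binary, it is NP-hard to approximate $\Mc(A,\eps,1/3)$ within a factor $n^{1/3}\log^c(1/\eps)$, even when $d=1$.
\end{proposition}

\subsection{Key Technique: Balanced Weights}

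Lewis weights are designed for the situation in which all rows are sampled. A row that is read with certainty adds no variance, yet it still contributes to the loss against which the error is measured. To take advantage of this, we fix the set $I$ of rows to be sampled and an accuracy $\eta$, and we maximize
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\sum_{i\in I}p_i(\lambda)-\ln\det H(\lambda)-\eta^2\|\lambda\|_1 .
\end{equation}
We call a maximizer the \emph{balanced weights} for $(I,\eta)$. Without the first term, the maximizer is a multiple of the Lewis weights. With it, the two vectors $p(\lambda)$ and $\lambda$ need not be proportional, and they have different roles. The first gives the sampling probabilities for the upper bound in Theorem~\ref{t:ruc}. The second gives the magnitudes of the labels in a hard instance for the same matrix.

In that instance, the signs of the labels have small biases that depend linearly on a hidden Gaussian vector. Knowing this vector would reduce the loss by about $\sum_ip_i$, while $m$ queries reveal only about an $m/\sum_ip_i$ share of the relevant variance. The sums here run over rows with small $p_i$, for which the randomness of the signs themselves is negligible. A peeling argument then shows that the other rows are few enough to be charged to the term $n-|I|$ in $Q$.

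The upper bound in Theorem~\ref{t:main} avoids the factor $\log d$ by choosing $\lambda$ afresh before each query. We run stochastic mirror descent, and we sample according to $p(\lambda)$ for a $\lambda$ that describes the curvature of the regularizer near the current iterate.

\subsection{Related Work}

The closest works are \cite{CD21,PPP21}, which give the best earlier upper bounds for $\ell_1$ regression that we know of. The second also proves a lower bound of $\Omega(d\log(1/\delta))$. On the specific matrix used there, their lower bounds are sharper than ours by logarithmic factors. For least squares the worst-case query complexity is $\Theta(d/\eps)$ \cite{CP19}, and nearly tight worst-case bounds for the other $\ell_p$ losses appear in \cite{MMWY22,WY23}.

Instance-dependent bounds have been studied for least squares. Devvrit, Rajaraman and Awasthi \cite{DRA22} consider a setting in which some labels are given for free, and their \emph{reduced rank} is the least squares counterpart of $d_A(I)$. Gajjar et al.\ \cite{GKMMZ26} define an effective dimension for constrained least squares.

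Several of our tools are borrowed. Lewis weights come from \cite{Lew78}. The device of bounding a Rademacher process through a weighted projection comes from \cite{Tal90,CP15}, and its combination with the contraction principle to eliminate the labels comes from \cite{CD21,PPP21}. Section~\ref{sec:ruc} follows that outline with a different projection. Section~\ref{sec:adaptive} uses composite mirror descent \cite{DSST10} and the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss \cite{RR26}. The idea of saving a logarithm by replacing entropy with a power function is due to Audibert and Bubeck \cite{AB09}, in the context of bandits. Lewis weights and stochastic gradients were combined in \cite{DLS18}, with all labels available. The information bound in Section~\ref{sec:lower} is a form of the van Trees inequality \cite{GL95}.

\section{Preliminaries}\label{sec:prelim}

Let $X\subseteq\R^n$ be the column space of $A$. We work with the predictions $f=A\beta\in X$ and write $L(f)=\|f-y\|_1$. We fix a minimizer $f^*$ and let $\OPT=L(f^*)$. For a set of rows $S$, let $L_S(f)=\sum_{i\in S}|f_i-y_i|$ and $w(S)=\sum_{i\in S}w_i$. Directly from the definition, $Q(A,\eps)\le Q(A,\eps/C)\le C^2Q(A,\eps)$ for $C\ge1$.

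\paragraph{Weighted projections and Lewis weights.}
For $\lambda>0$, let $P(\lambda)$ be the $n\times n$ matrix with entries $P_{ij}=a_i^\top H^{-1}a_j/\lambda_j$. We omit the argument $\lambda$ when it is clear. We have $Pf=f$ for $f\in X$. By weighted least squares,
\begin{equation}\label{eq:var}
p_i(\lambda)^2=\min\Big\{\sum_j\lambda_jv_j^2\ :\ A^\top v=a_i\Big\}=\sum_j\lambda_jP_{ij}^2 .
\end{equation}
Hence $p_i$ is nondecreasing, concave and homogeneous of degree $1/2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|P_{ij}|\le p_ip_j/\lambda_j,\qquad |f_i|\le p_i\|f\|_\lambda\ \text{ for }f\in X,\qquad\text{where }\|f\|_\lambda^2=\sum_jf_j^2/\lambda_j .
\end{equation}
The numbers $p_i^2/\lambda_i$ are the leverage scores of $\diag(\lambda)^{-1/2}A$, so they are at most $1$ and sum to $d$. For the Lewis weights, whose existence and uniqueness are shown in \cite{Lew78,CP15}, we get $w_i\le1$ and $|P(w)_{ij}|\le w_i$. Together with $\sum_ia_ia_i^\top/w_i=H(w)$, this yields
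\begin{equation}\label{eq:lewis}
|f_i|\le w_i\|f\|_1\ \text{ for }f\in X,\qquad \sum_iP(w)_{ij}^2/w_i=1\ \text{ for all }j .
\end{equation}

\paragraph{Effective dimension and balanced weights.}
The following two lemmas are proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:basic}
Let $I\subseteq[n]$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Suppose that $a_i=\sum_jV_{ij}a_j$ and $q_i>0$ for $i\in I$, and that $\sum_{i\in I}V_{ij}^2/q_i\le c$ for all $j\in[n]$. Then $d_A(I)\le c\sum_{i\in I}q_i$.
\item[(b)] $w(I)^2/d\le d_A(I)\le w(I)$, and \eqref{eq:range} holds. If $\max_iw_i\le\eps^2$, then $Q(A,\eps)\ge d/(4\eps^2)$.
\item[(c)] $\sum_{i\in I}|f_i|\le\sqrt{d_A(I)}\,\|f\|_1$ for all $f\in X$.
\item[(d)] $Q(A,\eps)/16\le\sup_{\lambda>0}\big\{\sum_i\min\{1,p_i(\lambda)\}-\eps^2\|\lambda\|_1\big\}\le Q(A,\eps)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:balanced}
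Let $I\subseteq[n]$, $\eta>0$ and $D=d_A(I)/\eta^2$. The function \eqref{eq:Phi} has a maximizer $\lambda\in\R^n_{>0}$. It assigns equal weights to identical rows. With $W=\sum_{i\in I}p_i$, it satisfies
\begin{gather}
\sum_{i\in I}P_{ij}^2/p_i\le2\eta^2\ \text{ for all }j,\qquad |P_{ij}|\le\eta\,p_i\ \text{ for all }i,j,\label{eq:col}\\
D/2\le W\le D+d,\qquad \eta^2\|\lambda\|_1=W/2+d .\label{eq:mass}
\end{gather}
\end{lemma}

\paragraph{Results from the literature.}
We use the following four results.

\begin{fact}[{\cite[Theorem 1]{RR26}}]\label{f:RR}
For every matrix $B$ with $k$ columns and every $\gamma\in(0,1]$, there is a nonnegative diagonal matrix $S$ with $O(k/\gamma^2)$ nonzero entries such that $(1-\gamma)\|Bx\|_1\le\|SBx\|_1\le(1+\gamma)\|Bx\|_1$ for all $x$.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{CLMMPS15}}]\label{f:reweight}
For every matrix $B$ with $d$ columns and all positive numbers $u_i$, there are $t_i\in[0,1]$ such that the $i$th leverage score of $\diag(t)^{1/2}B$ is at most $u_i$ for all $i$, and $\sum_{i:\,t_i<1}u_i\le d$.
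\end{fact}

\begin{fact}[Contraction]\label{f:contraction}
Let $r_i$ be independent uniform signs, let $\Bc\subset\R^n$ be bounded, and let $\phi_i$ be $1$-Lipschitz functions with $\phi_i(0)=0$.
\begin{enumerate}
\item[(a)] \cite[Theorem 4.12]{LT91} For convex increasing $G:\R_{\ge0}\to\R_{\ge0}$,
\[
\E\, G\Big(\frac12\sup_{x\in\Bc}\Big|\sum_ir_i\phi_i(x_i)\Big|\Big)\le\E\, G\Big(\sup_{x\in\Bc}\Big|\sum_ir_ix_i\Big|\Big).
\]
\item[(b)] \cite[Lemma 5]{MZ03} For bounded $c:\Bc\to\R$,
\[
\E\sup_{x\in\Bc}\Big\{c(x)+\sum_ir_i\phi_i(x_i)\Big\}\le\E\sup_{x\in\Bc}\Big\{c(x)+\sum_ir_ix_i\Big\}.
\]
\end{enumerate}
\end{fact}

\begin{fact}[Gr\"unbaum's inequality; see \cite{LV07}]\label{f:grunbaum}
If $Y$ is a linear function of a random vector with a log-concave density, then $\Pr[Y\le\E Y]\ge1/e$.
\end{fact}

\section{Non-adaptive Analysis for Robust Uniform Convergence}\label{sec:ruc}

This section proves the upper bound in Theorem~\ref{t:ruc}.

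\begin{theorem}\label{thm:nonadaptive}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1/3]$. Let $I$ attain the minimum in $Q=Q(A,\eps)$, let $\lambda$ be the balanced weights for $(I,\eta)$ with $\eta=\eps/48$, and let $k=C\ln(d/\eps\delta)$ for a large constant $C$. Put $q_i=\min\{1,kp_i\}$ for $i\in I$ and $q_i=1$ for $i\notin I$. Independently for each $i$, let $s_i=1/q_i$ with probability $q_i$, and let $s_i=0$ otherwise.

Then, with probability at least $1-\delta$, the vector $s$ has $O(kQ)$ nonzero entries and $\wt L(\beta)=\sum_is_i|a_i^\top\beta-y_i|$ satisfies \eqref{eq:ruc}.
\end{theorem}

We start with the number of queries. By \eqref{eq:mass} and \eqref{eq:range}, its mean is at most $n-|I|+kW=O(kQ)$. By the Chernoff bound it is $O(kQ)$ except with probability $\delta/4$, and in the exceptional case the algorithm stops without querying.

To analyze the error, define for $z\in\R^n$ and $h\in X$
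\[
E_z(h)=\sum_i(s_i-1)\big(|h_i-z_i|-|z_i|\big).
\]
For $z=y-f^*$, the left side of \eqref{eq:ruc} at $f=f^*+h$ equals $|E_z(h)|$. The main tool is the following bound on a single ball, proved in Appendix~\ref{app:ruc}.

\begin{lemma}\label{lem:ball}
Fix $z\in\R^n$ and $t\ge0$. With probability at least $1-2de^{-k}$, we have $|E_z(h)|\le12\eta t$ for all $h\in X$ with $\|h\|_1\le t$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}

Let $z=y-f^*$. Apply Lemma~\ref{lem:ball} to $z$ with $t=2^j\OPT$ for $0\le j\le\lceil\log_2(1/\eta\delta)\rceil$, and apply it to the zero vector with $t=1$. For large $C$, the total failure probability is at most $\delta/2$. By Markov's inequality, $\sum_is_i|z_i|\le4\OPT/\delta$ except with probability $\delta/4$. Assume that none of these events fails.

Let $f=f^*+h$, and note that $\|h\|_1\le L(f)+\OPT\le2L(f)$. There are two cases.
\begin{enumerate}
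\item If $\|h\|_1\le\OPT/(\eta\delta)$, then $|E_z(h)|\le12\eta\max\{\OPT,2\|h\|_1\}\le48\eta L(f)$.
\item Otherwise, $|E_z(h)-E_0(h)|\le2\sum_i(s_i+1)|z_i|\le10\,\OPT/\delta\le10\eta\|h\|_1$. By homogeneity, $|E_0(h)|\le12\eta\|h\|_1$. Hence $|E_z(h)|\le44\eta L(f)$.
\end{enumerate}
In both cases $|E_z(h)|\le\eps L(f)$. \qed

\section{Adaptive Analysis for $\ell_1$ Regression}\label{sec:adaptive}

This section proves the upper bound in Theorem~\ref{t:main}. The main step is an algorithm for the case in which a ball containing $f^*$ is known.

\begin{theorem}\label{thm:md}
Let $\eps\in(0,1/2]$ and $Q=Q(A,\eps)$. Given $f^0\in X$ and $r\ge\|f^*-f^0\|_1$, one can use $O(Q\log\frac{2d}{\eps^2Q})$ queries to find $\bar f\in X$ with $\E L(\bar f)\le\OPT+3\eps r$.
\end{theorem}

Two lemmas, proved in Appendix~\ref{app:adaptive}, supply the ball and reduce the failure probability.

\begin{lemma}\label{lem:start}
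With $O(d)$ queries one can find $f^0\in X$ and $r\ge0$ such that $\|f^*-f^0\|_1\le r\le360\,\OPT$ with probability at least $0.88$.
\end{lemma}

\begin{lemma}\label{lem:select}
Let $\eps\le1/4$ and $\delta\le1/3$. Given $k$ points of $X$, one can use $O(Q(A,\eps)\log(k/\delta))$ queries to select one whose loss, with probability $1-\delta$, is at most $1+8\eps$ times the smallest of their losses.
\end{lemma}

By Lemma~\ref{lem:start}, Theorem~\ref{thm:md} and Markov's inequality, one run gives a $1+O(\eps)$ approximation with probability at least $1/2$. We make $\lceil\log_2(2/\delta)\rceil$ independent runs and apply Lemma~\ref{lem:select} with failure probability $\delta/2$. After dividing $\eps$ by a constant, this gives the upper bound in Theorem~\ref{t:main}.

We turn to Theorem~\ref{thm:md}. Let $I$ attain the minimum in $Q$. We may assume that $I\neq\emptyset$, since otherwise we can afford to read all labels. Put
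\[
\gamma=\sqrt{\eps^2Q/d}\in[\eps/\sqrt2,\,1],\qquad \alpha=\frac1{2+\ln(1/\gamma)},\qquad Z=250\,\gamma d .
\]
Thus $d_A(I)\le\gamma^2d$. Let $\psi$ be the function with $\psi(0)=\psi'(0)=0$ and $\psi''(x)=(1+|x|)^{-1-\alpha}$, so that $0\le\psi(x)\le|x|/\alpha$. Our regularizer is $\Psi(f)=\sum_jw_j\psi(f_j/w_j)$. The next lemma provides weights whose reciprocals bound the Hessian of $\Psi$ from below near a given point, and which give small sampling variance. It is also proved in Appendix~\ref{app:adaptive}.

\begin{lemma}\label{lem:local}
For every $f$ with $\|f\|_1\le d$, there is $\lambda>0$ such that
\[
\lambda_j=w_j\Big(1+\frac{|f_j|+p_j(\lambda)}{w_j}\Big)^{1+\alpha}\ \text{ for all }j,\qquad\text{and}\qquad\sum_{i\in I}p_i(\lambda)\le Z .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:md}}

If $r=0$, output $f^0$. Otherwise shift and rescale the labels so that $f^0=0$ and $r=d$. Then $f^*$ lies in $\Bc=\{f\in X:\|f\|_1\le d\}$. Let $B_\Psi(f',f)=\Psi(f')-\Psi(f)-\ip{\nabla\Psi(f)}{f'-f}$, and set
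\[
\kappa=\eps d/Z^2,\qquad T=\lceil250^2Q/\alpha\rceil .
\]
Note that $\kappa Z=\eps/(250\gamma)<1/2$.

The algorithm reads all labels outside $I$ and sets $f^1=0$. For $t=1,\ldots,T$, it does the following.
\begin{enumerate}
\item Take $\lambda$ from Lemma~\ref{lem:local} for the point $f^t$, and let $Z_t=\sum_{i\in I}p_i(\lambda)$.
\item Draw $i\in I$ with probability $p_i/Z_t$ and query $y_i$. Let $g_t(h)=(Z_t/p_i)\sign(f^t_i-y_i)\,h_i$.
\item Set $f^{t+1}=\argmin_{f\in\Bc}\big\{\kappa\,g_t(f)+\kappa\,L_{I^c}(f)+B_\Psi(f,f^t)\big\}$.
\end{enumerate}
It outputs the average $\bar f$ of $f^2,\ldots,f^{T+1}$. The number of queries is at most $Q+T=O(Q\log\frac{2d}{\eps^2Q})$.

Fix a step $t$, and let $h\in X$. By \eqref{eq:cs}, $|g_t(h)|\le Z\|h\|_\lambda$. If $\|h\|_\lambda\le1$, then $|h_j|\le p_j$ for all $j$. By Lemma~\ref{lem:local}, we then have $\nabla^2\Psi\succeq\diag(\lambda)^{-1}$ on the segment from $f^t$ to $f^t+h$, and so $B_\Psi(f^t+h,f^t)\ge\|h\|_\lambda^2/2$. By convexity, $B_\Psi(f^t+h,f^t)\ge\|h\|_\lambda/2$ when $\|h\|_\lambda>1$. Since $\kappa Z<1/2$, in both cases
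\[
-\kappa\,g_t(h)-B_\Psi(f^t+h,f^t)\le\kappa^2Z^2/2 .
\]
The optimality condition for $f^{t+1}$ gives the usual three-point inequality
\[
\kappa\big(g_t(f^{t+1}-f^*)+L_{I^c}(f^{t+1})-L_{I^c}(f^*)\big)\le B_\Psi(f^*,f^t)-B_\Psi(f^*,f^{t+1})-B_\Psi(f^{t+1},f^t).
\]
Given the past, the mean of $g_t$ is a subgradient of $L_I$ at $f^t$. We add the last two displays with $h=f^{t+1}-f^t$, sum over $t$, and use $B_\Psi(f^*,0)=\Psi(f^*)\le d/\alpha$. This gives
\[
\frac1T\sum_{t=1}^T\E\big[L_I(f^t)+L_{I^c}(f^{t+1})\big]-\OPT\le\frac d{\alpha\kappa T}+\frac{\kappa Z^2}2\le\frac32\,\eps d .
\]
Replacing each $L_I(f^t)$ by $L_I(f^{t+1})$ changes the sum by $L_I(f^{T+1})-L_I(0)$. By Lemma~\ref{lem:basic}(c), this is at most $\sqrt{d_A(I)}\,d\le\eps\sqrt Q\,d\le\eps Td$. Convexity now gives $\E L(\bar f)\le\OPT+3\eps d$. \qed

\section{Lower Bound for Each Matrix}\label{sec:lower}

This section proves the lower bounds in Theorems~\ref{t:main} and~\ref{t:ruc}. Write $\ell_1=\ln(e/\eps)$ and $\ell_2=\ln(ed/\eps)$.

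\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1/2]$, let $A$ be $\eps$-paired, and let $m=\Mc(A,\eps,1/3)$. Then
\[
Q(A,\eps)=O\big(\ell_1^3\,m+\ell_1^2\,\ell_2\,d\big).
\]
\end{theorem}

We always have $m\ge d$. Indeed, for $y=A\beta$ with a Gaussian $\beta$, the algorithm must recover $\beta$ exactly, and with fewer than $d$ queries it does so with probability zero. So Theorem~\ref{thm:lower} gives the lower bound in Theorem~\ref{t:main}.

For Theorem~\ref{t:ruc}, let $A$ be arbitrary and let $A'$ consist of two copies of $A$, one above the other. Then $A'$ is paired at every accuracy. Run an algorithm for \eqref{eq:ruc} on each half of the labels, and add the two outputs. Up to an additive constant, the sum lies between $1-\eps$ and $1+\eps$ times the loss on $A'$. Its minimizer is therefore a $1+3\eps$ approximation, and
\[
\Mc(A',3\eps,2\delta)\le2\,\Mr(A,\eps,\delta).
\]
Next, given a set $I'$ of rows of $A'$, let $I$ be the set of rows of $A$ with both copies in $I'$. Using the same weights on both copies shows that $d_{A'}(I')\ge d_A(I)$, and clearly $2n-|I'|\ge n-|I|$. Hence $Q(A',3\eps)\ge Q(A,\eps)/9$, and the lower bound in Theorem~\ref{t:ruc} follows.

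To prove Theorem~\ref{thm:lower}, let $K$ be a large absolute constant and put
\[
R=\sqrt{K\ell_1},\qquad D=K(R^2m+\ell_2d).
\]
Call a set of rows \emph{closed} if it contains all copies of each of its rows. The next lemma says that if $m$ queries suffice, then the rows with large $p_i$ carry much of the total.

\begin{lemma}\label{lem:key}
Let $I$ be closed, with $d_A(I)\ge K^2R^2\eps^2D$. Let $\lambda$ be the balanced weights for $(I,\eta)$, where $\eta^2=d_A(I)/D$. Let $J=\{i\in I:p_i\le1/(KR^2)\}$. Then $\sum_{i\in I\setminus J}p_i\ge D/4$.
\end{lemma}

In the setting of this lemma, \eqref{eq:mass} and $d_A(I)\le d\le D$ give
\begin{equation}\label{eq:params}
D/2\le W\le2D,\qquad\|\lambda\|_1\le2D/\eta^2,\qquad K^2R^2\eps^2\le\eta^2\le d/D\le1/(K\ell_2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Start with $I=[n]$. As long as $d_A(I)\ge K^2R^2\eps^2D$, replace $I$ by the set $J$ of Lemma~\ref{lem:key}. The set stays closed, and $d_A(I)$ never increases. Each round removes at least one row and at most $KR^2W\le2KR^2D$ rows.

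Suppose that $k$ rounds begin with $d_A(I)\in(\Delta/2,\Delta]$. By \eqref{eq:params}, the weights used in each of them have $\ell_1$ norm at most $4D^2/\Delta$. Let $\bar\lambda$ be the sum of these $k$ weight vectors, and let $I_1$ be the set at the start of the first of these rounds. The removed sets are disjoint subsets of $I_1$, and each $p_i$ is nondecreasing. So Lemma~\ref{lem:key} gives $\sum_{i\in I_1}p_i(\bar\lambda)\ge kD/4$, and
\[
\Delta\ge d_A(I_1)\ge\frac{(kD/4)^2}{4kD^2/\Delta}=\frac{k\Delta}{64}.
\]
Thus $k\le64$. Every round begins with $d_A(I)\in[\eps^2d,d]$, so there are $O(\ell_1)$ rounds in all. The final set $I$ then shows that
\[
Q(A,\eps)\le O(\ell_1)\cdot2KR^2D+K^2R^2D=O\big(\ell_1^2(\ell_1m+\ell_2d)\big).
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

Suppose that the conclusion fails, so that $\sum_{i\in J}p_i>D/4$. We construct random labels on which every algorithm with $m$ queries succeeds with probability less than $2/3$. Below, $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in all other parameters. A nonnegative random variable is \emph{negligible} if its mean is $o(1)\cdot D$.

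\paragraph{The biases.}
Apply Fact~\ref{f:reweight} to the rows $a_i^\top/\sqrt{p_i}$, $i\in J$, with the bounds $8dp_i/D$. Let $\bar A$ be the resulting matrix, with rows $\sqrt{t_i/p_i}\,a_i^\top$, and let $\Pi$ be the orthogonal projection onto its column space. Then
\[
\Pi_{ii}\le8dp_i/D\qquad\text{and}\qquad\sum_{i\in J}t_ip_i\ge D/4-D/8=D/8 .
\]
Let $\theta$ be a standard Gaussian vector in $\R^J$. Put $c_i=\sqrt{t_i/p_i}\,\Pi e_i$ for $i\in J$ and $c_i=0$ otherwise. Define
\[
b_i=\ip{c_i}{\theta},\qquad g=A^\top b=\bar A^\top\theta,\qquad\pi=\diag(\lambda)^{-1}AH^{-1}g .
\]
These are centered Gaussian, and $A^\top\pi=A^\top b$. By \eqref{eq:col} and \eqref{eq:params},
\begin{equation}\label{eq:variances}
\E b_i^2\le\frac{8d}D\le\frac8{K\ell_2},\qquad\E\pi_j^2=\sum_{i\in J}\frac{t_iP_{ij}^2}{p_i}\le2\eta^2\le\frac2{K\ell_2}.
\end{equation}

\paragraph{The labels.}
We take $y_i=\sigma_i\rho_i$, where $\sigma_i\in\{\pm1\}$ and $\rho=R\eta\lambda$. By \eqref{eq:params},
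\begin{equation}\label{eq:rho}
\OPT\le\|\rho\|_1\le\frac{2RD}\eta\le\frac{2D}{K\eps},\qquad\|\rho\|_\lambda^2\le2R^2D .
\end{equation}
Let $F$ be the distribution function of the density $\frac12\min\{1,e^{1-2|x|}\}$. This density is even and log-concave, so $F$ is log-concave. One checks directly that $F'/F\le2$ and $|2F(x)-1-x|\le(|x|-\frac12)_+$.

Let $U=\{i\notin J:w_i\le\eps^2\}$. Given $\theta$, the signs $\sigma_i$ for $i\in J\cup U$ are independent, with $\Pr[\sigma_i=1\mid\theta]=F(b_i)$. Since $J$ is closed and $A$ is $\eps$-paired, the remaining rows split into identical pairs. In each pair we fix one sign to be $+1$ and the other to be $-1$.

For $f\in X$, write $f=u+v$, where $u_i$ is the point of $[-\rho_i,\rho_i]$ nearest to $f_i$. Then $|f_i-y_i|=\rho_i-\sigma_iu_i+|v_i|$. The two rows of a pair have the same $\rho_i$ and the same $u_i$, so
\begin{equation}\label{eq:loss}
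L(f)=\|\rho\|_1-\sum_{i\in J\cup U}\sigma_iu_i+\|v\|_1 .
\end{equation}

We use three claims, proved in Appendix~\ref{app:lower}. The first replaces the signs by $\pi$. The second shows that knowing $\theta$ is worth $\Omega(D)$. The third shows that $m$ queries reveal little about $g$.

\begin{claim}\label{c:linear}
There is a negligible $N$ such that all $f\in X$ with $\|f\|_1\le3\|\rho\|_1$ satisfy
\[
-N\ \le\ L(f)-\|\rho\|_1+\ip\pi u\ \le\ 2\|v\|_1+N .
\]
\end{claim}

\begin{claim}\label{c:opt}
With probability at least $0.99-o(1)$, we have $\OPT\le\|\rho\|_1-10^{-6}D$.
\end{claim}

\begin{claim}\label{c:info}
Let $\Tc$ be the transcript of an algorithm with $m$ queries, including its internal randomness. Given $\Tc$, the vector $\theta$ has a log-concave density. Moreover, $\hat g=\E[g\mid\Tc]$ satisfies $\E[\hat g^\top H^{-1}\hat g]\le4m$.
\end{claim}

Suppose that an algorithm with $m$ queries succeeds with probability at least $2/3$, and let $\hat f=\hat u+\hat v$ be its output. When it succeeds, $L(\hat f)\le\frac32\|\rho\|_1$, and so $\|\hat f\|_1\le3\|\rho\|_1$. In that case we also have $L(\hat f)\le\OPT+2D/K$ by \eqref{eq:rho}. Claims~\ref{c:linear} and~\ref{c:opt} and Markov's inequality therefore give
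\begin{equation}\label{eq:large}
\Pr\big[\ip\pi{\hat u}>10^{-7}D\big]\ge2/3-0.01-o(1).
\end{equation}

On the other hand, $\hat u$ is determined by $\Tc$ and satisfies $|\hat u_j|\le\rho_j$. By Cauchy--Schwarz,
\[
\E\big[\ip\pi{\hat u}\mid\Tc\big]\le\|AH^{-1}\hat g\|_\lambda\,\|\rho\|_\lambda=\sqrt{\hat g^\top H^{-1}\hat g}\ \|\rho\|_\lambda .
\]
By Claim~\ref{c:info} and \eqref{eq:rho}, the right side has mean at most $\sqrt{8mR^2D}\le D\sqrt{8/K}$, so it is negligible. Given $\Tc$, the variable $\ip\pi{\hat u}$ is linear in $\theta$. By Fact~\ref{f:grunbaum}, it is at most its conditional mean with probability at least $1/e$. Hence
\[
\Pr\big[\ip\pi{\hat u}\le10^{-7}D\big]\ge1/e-o(1).
\]
Since $2/3-0.01+1/e>1.02$, this contradicts \eqref{eq:large} when $K$ is large. \qed

\section{Conclusions and Future Directions}

A single quantity $Q(A,\eps)$ determines, up to logarithmic factors, the query complexity of robust uniform convergence on every matrix, and that of least absolute deviation regression on every $\eps$-paired matrix. The resulting upper bound is never worse than $O(d\log(1/\delta)/\eps^2)$, and it can be polynomially better than Lewis weight sampling.

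Several questions remain. Our lower bound loses a factor $\log^2(1/\eps)\log(d/\eps)$, and we do not know the smallest possible loss. We have not determined the dependence on $\delta$ for a given matrix. We have also counted only queries: Lemma~\ref{lem:start} rests on an existence argument, and we make no claim about running time. Finally, it would be interesting to find the analogue of $Q$ for other robust losses.

\appendix

\section{Effective Dimension and Balanced Weights}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) By \eqref{eq:var}, $p_i(\lambda)^2\le\sum_j\lambda_jV_{ij}^2$ for every $\lambda$. Therefore
\[
\Big(\sum_{i\in I}p_i\Big)^2\le\sum_{i\in I}q_i\cdot\sum_{i\in I}\frac{p_i^2}{q_i}\le\sum_{i\in I}q_i\cdot c\,\|\lambda\|_1 .
\]

(b) Taking $\lambda=w$ gives $d_A(I)\ge w(I)^2/d$. Part (a) with $V=P(w)$ and $q=w$ gives $d_A(I)\le w(I)$, by \eqref{eq:lewis}. The upper bounds in \eqref{eq:range} follow by taking $I=\{i:w_i\le\eps^2\}$. For the lower bounds on $Q$, consider any $I$. If $w(I)\ge d/2$, then $d_A(I)/\eps^2\ge d/(4\eps^2)\ge d$. Otherwise $n-|I|\ge d/(2\max_iw_i)\ge d/2$. This proves both lower bounds.

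(c) Let $\lambda_j=|f_j|+t$ with $t>0$. By \eqref{eq:cs}, $\sum_{i\in I}|f_i|\le\sqrt{d_A(I)\|\lambda\|_1}\,\|f\|_\lambda$, and $\|f\|_\lambda^2\le\|f\|_1$. Let $t\to0$.

(d) Write $\min\{1,p\}=\min_{x\in[0,1]}(1-x+xp)$. By Sion's minimax theorem, the supremum in (d) equals
\[
\min_{x\in[0,1]^n}\ \sup_{\lambda>0}\Big\{\sum_i(1-x_i)+\sum_ix_ip_i(\lambda)-\eps^2\|\lambda\|_1\Big\}.
\]
By homogeneity, $\sup_\lambda\{c\sum_{i\in I}p_i-\eps^2\|\lambda\|_1\}=c^2d_A(I)/(4\eps^2)$ for $c>0$. Taking $x$ to be the indicator of $I$ gives the upper bound. For an arbitrary $x$, let $I=\{i:x_i\ge1/2\}$. The inner supremum is then at least $(n-|I|)/2+d_A(I)/(16\eps^2)$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
We have $H\succeq A^\top A/\|\lambda\|_1$ and $\sum_{i\in I}p_i\le\sqrt{d\|\lambda\|_1}$. Hence $\Phi\to-\infty$ as $\|\lambda\|_1\to\infty$. We also have $2H\succeq A^\top A/\|\lambda\|_1+a_ja_j^\top/\lambda_j$. Hence $\Phi\to-\infty$ when $\|\lambda\|_1$ stays bounded and some $\lambda_j\to0$. So the smooth function $\Phi$ has a maximizer in $\R^n_{>0}$.

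Since $\partial H/\partial\lambda_j=-a_ja_j^\top/\lambda_j^2$, we get $\partial p_i/\partial\lambda_j=P_{ij}^2/(2p_i)$ and $\partial\ln\det H/\partial\lambda_j=-p_j^2/\lambda_j^2$. At the maximizer, therefore,
\begin{equation}\label{eq:stationary}
\frac12\sum_{i\in I}\frac{P_{ij}^2}{p_i}+\frac{p_j^2}{\lambda_j^2}=\eta^2\qquad\text{for all }j .
\end{equation}
This gives \eqref{eq:col}, where we use \eqref{eq:cs} for the second inequality. After multiplication by $\lambda_j^2$, the left side of \eqref{eq:stationary} depends on $j$ only through $a_j$. So identical rows have equal weights.

Multiplying \eqref{eq:stationary} by $\lambda_j$, summing over $j$ and using \eqref{eq:var} gives $W/2+d=\eta^2\|\lambda\|_1$. By the definition of $d_A(I)$, we get $W^2\le D(W/2+d)$, so $W\le D/2+\sqrt{Dd}\le D+d$. Finally, Lemma~\ref{lem:basic}(a) with $V=P$ and $q=p$ gives $d_A(I)\le2\eta^2W$, that is, $W\ge D/2$.
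\end{proof}

\section{Additional Proofs from Section~\ref{sec:ruc}}\label{app:ruc}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Assume that $t>0$. Only the rows in $I'=\{i\in I:kp_i<1\}$ contribute to $E_z$. Let $Y$ be the supremum of $|E_z(h)|$ over the ball, and let $r_i$ be independent uniform signs. We apply symmetrization, and then Fact~\ref{f:contraction}(a) conditionally on $s$, with $x_i=s_ih_i$ and $\phi_i(x)=|x-s_iz_i|-|s_iz_i|$. Each of the two steps costs a factor of $2$ in the exponent, so
\[
\E\exp\Big(\frac{kY}{4\eta t}\Big)\le\E\sup_{h\in X,\ \|h\|_1=1}\exp\Big|\frac k\eta\sum_{i\in I'}r_is_ih_i\Big| .
\]
Since $h=Ph$, the expression inside the absolute value equals $\ip vh$, where $v_j=\frac k\eta\sum_{i\in I'}r_is_iP_{ij}$. By Jensen's inequality and \eqref{eq:lewis},
\[
e^{|\ip vh|}\le\sum_j|h_j|e^{|v_j|}\le\sum_jw_je^{|v_j|}.
\]
By \eqref{eq:col}, $v_j$ is a sum of independent centered terms bounded by $1$, and its variance is at most $2k$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{|v_j|}\le2e^{2k}$. Thus $\E\exp(kY/(4\eta t))\le2de^{2k}$, and Markov's inequality gives $\Pr[Y>12\eta t]\le2de^{-k}$.
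\end{proof}

\section{Additional Proofs from Section~\ref{sec:adaptive}}\label{app:adaptive}

\subsection{Proof of Lemma~\ref{lem:local}}

To a vector $\xi\in[1,\infty)^n$ we associate $\lambda_j=w_j\xi_j^{1+\alpha}$, the numbers $p_j=p_j(\lambda)$, and the leverage scores $\tau_j=p_j^2/\lambda_j$. Write $\tau(S)=\sum_{j\in S}\tau_j$.

\paragraph{Step 1: rows with large $\xi_j$ have little leverage.}
Suppose that $\xi_j\ge t$ on a set $S$ and $\xi_j\le t$ off $S$, where $t>0$. We show that
\begin{equation}\label{eq:dom}
\tau(S)\le w(S).
\end{equation}
Let $B$ and $C$ be the sums of $t^{1+\alpha}a_ja_j^\top/\lambda_j$ over $S$ and over its complement. Let $B_0$ and $C_0$ be the corresponding sums of $a_ja_j^\top/w_j$. Then $B\preceq B_0$ and $C\succeq C_0$. The quantity $\tr B(B+C)^{-1}=d-\tr C(B+C)^{-1}$ is nondecreasing in $B$ and nonincreasing in $C$. Hence
\[
\tau(S)=\tr B(B+C)^{-1}\le\tr B_0(B_0+C)^{-1}\le\tr B_0(B_0+C_0)^{-1}=w(S).
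\]
Integrating \eqref{eq:dom} over level sets gives $\sum_j\tau_j\phi(\xi_j)\le\sum_jw_j\phi(\xi_j)$ for every nondecreasing $\phi\ge0$. Since $\alpha\le1/2$, we have $p_j=\sqrt{\tau_j\lambda_j}\le\frac12(\tau_j+w_j)\xi_j^{3/4}$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j:\,\xi_j>t}p_j\le\sum_{j:\,\xi_j>t}w_j\xi_j^{3/4}\qquad\text{for all }t\ge0 .
\end{equation}

\paragraph{Step 2: existence.}
The map $\xi\mapsto\big(1+(|f_j|+p_j)/w_j\big)_j$ is continuous and monotone. If $\sum_jw_j\xi_j\le16d$, then \eqref{eq:tail} with $t=0$ and Jensen's inequality give $\sum_jp_j\le8d$. So the image of $\xi$ has weighted sum at most $10d$. Starting from the all-ones vector, the iterates therefore increase to a fixed point $\xi$ with $\sum_jw_j\xi_j\le16d$. The associated $\lambda$ satisfies the equation in the lemma.

\paragraph{Step 3: the sum over $I$.}
By \eqref{eq:tail}, the rows with $\xi_i>\gamma^{-4}$ contribute at most $\gamma\sum_iw_i\xi_i\le16\gamma d$.

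For the other rows we compare $\xi$ with $\xi'_j=\min\{\xi_j,\gamma^{-8}\}$. Let $\lambda',p',\tau'$ be associated with $\xi'$. Then $\|\lambda'\|_1\le16\gamma^{-8\alpha}d\le16e^8d$, so
\[
\sum_{i\in I}p_i'\le\sqrt{d_A(I)\,\|\lambda'\|_1}\le4e^4\gamma d .
\]
Let $S=\{j:\xi_j>\gamma^{-8}\}$. Since $\lambda\ge\lambda'\ge w$, we have $p_i\ge p_i'\ge w_i$ for all $i$. For $i\notin S$ we have $\lambda_i=\lambda_i'$, and hence $\tau_i\ge\tau_i'$. Both $\tau$ and $\tau'$ sum to $d$, so \eqref{eq:dom} applied to $\xi'$ gives
\[
\sum_{i\notin S}(\tau_i-\tau_i')\le\tau'(S)\le w(S)\le16\gamma^8d .
\]
If $\xi_i\le\gamma^{-4}$, then $i\notin S$ and
\[
p_i-p_i'=\frac{\lambda_i(\tau_i-\tau_i')}{p_i+p_i'}\le\frac{\gamma^{-6}}2(\tau_i-\tau_i').
\]
These differences sum to at most $8\gamma^2d$. In total, $\sum_{i\in I}p_i\le(16+4e^4+8)\gamma d\le Z$. \qed

\subsection{Proof of Lemma~\ref{lem:start}}

\paragraph{The center.}
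For a suitable constant $C$, let $\mathcal S$ be the set of vectors $s\in\R^n_{\ge0}$ with at most $Cd$ nonzero entries such that $\sum_is_i|f_i|\ge\|f\|_1$ for all $f\in X$. Given $z\in\R^n_{\ge0}$, apply Fact~\ref{f:RR} to the matrix $[A\ z]$ with accuracy $1/2$, and double the weights. This gives $s\in\mathcal S$ with $\ip sz\le3\|z\|_1$.

It follows that the convex hull of $\mathcal S$ meets the open set $\{x:x_i<4\text{ for all }i\}$. Otherwise a separating hyperplane would give a nonzero $z\ge0$ with $\ip sz\ge4\|z\|_1$ for all $s\in\mathcal S$. So there is a distribution on $\mathcal S$, depending only on $A$, with $\E s_i\le4$ for all $i$.

Draw $s$ from this distribution, and let $f^0$ minimize $\sum_is_i|f_i-y_i|$ over $X$. Then
\[
\|f^0-f^*\|_1\le\sum_is_i|f^0_i-f^*_i|\le2\sum_is_i|f_i^*-y_i| ,
\]
and hence $\E L(f^0)\le9\,\OPT$.

\paragraph{The radius.}
Let $z=y-f^0$ and $h=f^*-f^0$. Draw $400d$ independent rows with probabilities $w_i/d$, and let $r$ be four times the average of $d|z_i|/w_i$ over them. Then $\E r=4\,\E L(f^0)\le36\,\OPT$, so $r\le360\,\OPT$ with probability at least $0.9$.

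Let $\mu=\sum_i\min\{|z_i|,|h_i|\}$. We have $\|z\|_1\ge\|z-h\|_1\ge\|z\|_1+\|h\|_1-2\mu$, and so $\|h\|_1\le2\mu$. Given $f^0$, the variable $d\min\{|z_i|,|h_i|\}/w_i$ for one random row has mean $\mu$. By \eqref{eq:lewis} it is at most $2d\mu$, so its variance is at most $2d\mu^2$. By Chebyshev's inequality, its average over the sample is at least $\mu/2$ with probability at least $0.98$. In that case $r\ge2\mu\ge\|h\|_1$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $I$ attain the minimum in $Q=Q(A,\eps)$, and read all labels outside $I$. If $I$ is empty we are done. Otherwise take the balanced weights for $(I,\eps)$, so that $W\le3Q$. For $h\in X$, the identity $h=Ph$, the triangle inequality and \eqref{eq:col} give $\sum_{i\in I}h_i^2/p_i\le2\eps^2\|h\|_1^2$.

A batch consists of $\lceil8W\rceil$ independent rows of $I$, drawn with probabilities $p_i/W$. For two candidates $f$ and $f'$, the importance-weighted average over a batch is an unbiased estimate of $L_I(f)-L_I(f')$. Its variance is at most $\eps^2\|f-f'\|_1^2/4$. We take medians over $O(\log(k/\delta))$ batches and add the known terms outside $I$. With probability $1-\delta$, this estimates $L(f)-L(f')$ within $\eps\|f-f'\|_1$ for all pairs.

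Select a candidate $f$ whose estimate against every $f'$ is at most $\eps\|f-f'\|_1$. The best candidate qualifies. Any qualifying $f$ satisfies $L(f)-L(f')\le2\eps\|f-f'\|_1\le2\eps(L(f)+L(f'))$. Since $\eps\le1/4$, this gives $L(f)\le(1+8\eps)L(f')$. \qed

\section{Additional Proofs from Section~\ref{sec:lower}}\label{app:lower}

We keep the notation of Section~\ref{sec:key}.

\subsection{Proof of Claim~\ref{c:linear}}

Let $\Bc=\{f\in X:\|f\|_1\le3\|\rho\|_1\}$. For $i\in J\cup U$, write $\sigma_i=b_i+\nu_i+\zeta_i$, where $\nu_i=2F(b_i)-1-b_i$. Set $\nu_i=\zeta_i=0$ for the other rows. Given $\theta$, the $\zeta_i$ are independent, centered and bounded by $2$. By \eqref{eq:loss}, we have to show that
\[
\big|\ip{b-\pi}u+\ip\nu u+\ip\zeta u\big|\le\|v\|_1+N\qquad\text{for all }f\in\Bc .
\]
Replacing $f$ by $-f$ negates $u$ and preserves $\|v\|_1$. So it suffices to bound each of the three terms from above.

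For $z\in\R^n$, let $G(z)=3\|\rho\|_1\sum_jw_j(|z_j|-\frac12)_+$. On $\Bc$ we have $|v_j|\le|f_j|\le3w_j\|\rho\|_1$ by \eqref{eq:lewis}, so
\begin{equation}\label{eq:G}
|\ip zv|\le\tfrac12\|v\|_1+G(z).
\end{equation}
Suppose that each $z_j$ is a centered Gaussian variable or a Rademacher sum, with variance at most $20/(K\ell_2)\le1$. Integrating the sub-Gaussian tail bound gives
\begin{equation}\label{eq:subg}
\E(|z_j|-\tfrac12)_+\le3e^{-K\ell_2/160}.
\end{equation}
Since $d\|\rho\|_1\le Dd/\eps\le De^{\ell_2}$ by \eqref{eq:rho}, the variable $G(z)$ is then negligible.

\paragraph{The first term.}
Since $A^\top(b-\pi)=0$, we have $\ip{b-\pi}u=-\ip{b-\pi}v\le\frac12\|v\|_1+G(b-\pi)$. By \eqref{eq:variances}, each $b_j-\pi_j$ has variance at most $20/(K\ell_2)$. So $G(b-\pi)$ is negligible.

\paragraph{The second term.}
We have $\ip\nu u\le\sum_i\rho_i(|b_i|-\frac12)_+$, which is negligible by \eqref{eq:subg} and \eqref{eq:rho}.

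\paragraph{The third term.}
Let $N'=\sup_{f\in\Bc}\{\ip\zeta u-\frac12\|v\|_1\}\ge0$. It remains to show that $N'$ is negligible. Let $r$ have independent uniform signs on $J\cup U$ and zeros elsewhere. The supremum is a convex function of $\zeta$, and a centered variable in $[-2,2]$ is dominated in the convex order by $2r_i$. Combining this with Fact~\ref{f:contraction}(b), we get
\[
\E N'\le\E\sup_{f\in\Bc}\big\{2\ip ru-\tfrac12\|v\|_1\big\}\le\E\sup_{f\in\Bc}\big\{2\ip rf-\tfrac12\|v\|_1\big\}.
\]
Since $Pf=P(w)f=f$, we have $2\ip rf=\ip zf$, where
\[
z_j=2\sum_{i\in J}r_iP_{ij}+2\sum_{i\in U}r_iP(w)_{ij}.
\]
Recall that $p_i\le1/(KR^2)$ on $J$ and $w_i\le\eps^2$ on $U$. By \eqref{eq:col}, \eqref{eq:lewis} and \eqref{eq:params},
\[
\E z_j^2\le\frac{8\eta^2}{KR^2}+4\eps^2\le\frac{12\eta^2}{KR^2}\le\frac{20}{K\ell_2}.
\]
By \eqref{eq:G}, the last supremum is at most $\sum_j\rho_j|z_j|+G(z)$. The second summand is negligible. By \eqref{eq:rho}, the first has mean at most $\frac{2RD}\eta\cdot\frac{\sqrt{12}\,\eta}{\sqrt K R}\le7D/\sqrt K$, so it is negligible too. \qed

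\subsection{Proof of Claim~\ref{c:opt}}

Take $f=AH^{-1}g$, so that $f_j=\lambda_j\pi_j$, and write $f=u+v$ as before. By \eqref{eq:variances}, $f_j$ is Gaussian with standard deviation at most $\sqrt2\,\rho_j/R$. Hence $\E\|f\|_1\le\sqrt2\|\rho\|_1/R$, and $\|f\|_1\le3\|\rho\|_1$ with probability $1-o(1)$. On that event, Claim~\ref{c:linear} gives
\[
\OPT\le L(f)\le\|\rho\|_1-Y+\sum_j(2+|\pi_j|)|v_j|+N,\qquad\text{where }Y=\ip\pi f=g^\top H^{-1}g .
\]
The Gaussian tail bound gives $\E v_j^2\le8(\rho_j/R)^2e^{-R^2/4}$. By Cauchy--Schwarz, the sum over $j$ has mean $O(\|\rho\|_1e^{-K\ell_1/8})$. It is therefore negligible, by \eqref{eq:rho}.

Next, $\E Y=\tr(H^{-1}\bar A^\top\bar A)=\sum_{i\in J}t_ip_i\ge D/8$. The variable $Y$ is a sum of squares of independent standard Gaussians with coefficients $\mu_k\ge0$. Thus, for $s>0$,
\[
\E e^{-sY}=\prod_k(1+2s\mu_k)^{-1/2}\le(1+2s\,\E Y)^{-1/2}.
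\]
Taking $s=10^5/\E Y$ gives $\Pr[Y\le10^{-5}\E Y]\le e/\sqrt{2\cdot10^5}<0.01$. So $Y\ge1.25\cdot10^{-6}D$ with probability at least $0.99$. By Markov's inequality, the negligible terms add up to at most $0.25\cdot10^{-6}D$ with probability $1-o(1)$. \qed

\subsection{Proof of Claim~\ref{c:info}}

We may assume that the algorithm never repeats a query. Let $i_1,i_2,\ldots$ be its queries in $J$. The answers to its other queries have a law that does not depend on $\theta$. So the density of $\theta$ given $\Tc$ is proportional to
\[
e^{-\|\theta\|_2^2/2}\prod_kF\big(\sigma_{i_k}\ip{c_{i_k}}\theta\big),
\]
which is log-concave. The gradient of its logarithm is $-\theta+S$, where
\[
S=\sum_k\sigma_{i_k}\,\frac{F'(\sigma_{i_k}b_{i_k})}{F(\sigma_{i_k}b_{i_k})}\,c_{i_k}.
\]
By integration by parts, this gradient has conditional mean zero. Hence $\hat g=\E[\bar A^\top S\mid\Tc]$.

Given $\theta$ and the earlier part of the transcript, the scalar coefficient in a term of $S$ has mean $F'(b_i)-F'(-b_i)=0$, where $i$ is the queried row. Its absolute value is at most $2$. So the terms of $S$ are martingale differences, and there are at most $m$ of them. Finally, $\bar A^\top\Pi=\bar A^\top$ gives $\bar A^\top c_i=t_ia_i/p_i$, so that $\|H^{-1/2}\bar A^\top c_i\|_2=t_i\le1$. By Jensen's inequality and orthogonality,
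\[
\E[\hat g^\top H^{-1}\hat g]\le\E\|H^{-1/2}\bar A^\top S\|_2^2\le4m ,
\]
as claimed. \qed

\section{Examples and Proof of Proposition~\ref{p:limits}}\label{app:examples}

\paragraph{Lewis weights can be far from optimal.}
Let $\eps$ be small and $d\ge\eps^{-2}$. Let each row of $A$ have a single nonzero entry. Each of the first $d-1$ columns has two large entries equal to $(1-\eps)/2$, and $\lceil1/\eps\rceil$ equal small entries with sum $\eps$. The last column has sufficiently many equal entries with sum $1$. The Lewis weight of a row equals its nonzero entry, and $A$ is $\eps$-paired.

Let $I$ consist of all rows except the large ones. We apply Lemma~\ref{lem:basic}(a). For a small row $i$, take $V_{ij}=w_i/(1-\eps)$ on the two large rows of its column, and $q_i=w_i$. For a row $i$ of the last column, take $V_{ij}=w_i$ on all rows of that column, and $q_i=w_i/\eps$. The hypothesis holds with $c=4\eps$. So $d_A(I)\le4d\eps^2+4$ and $Q=\Theta(d)$. By Theorem~\ref{t:main}, $O(d\log(1/\eps))$ queries suffice for constant $\delta$.

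Now sample each row with probability $\min\{1,\kappa w_i\}$, for any rate $\kappa$. Labels supported on the last column force $\kappa=\Omega(1/\eps^2)$, by the biased-coin bound used in \cite[Section 5]{CD21}. At that rate, $\Omega(d/\eps)$ small rows are sampled in expectation.

\begin{proof}[Proof of Proposition~\ref{p:limits}]
(a) The rows of $A$ are $e_1,\ldots,e_d$, the all-ones vector, and $N$ rows $x/(2N)$, in which each $x\in\{\pm1\}^d$ appears equally often. Let $I$ be the set of these $N$ rows. Writing them in terms of $e_1,\ldots,e_d$ in \eqref{eq:var} gives $d_A(I)\le1/4$. So $Q=\Theta(d)$, and it suffices to prove a lower bound of $\Omega(\eps^{-2}\log d)$.

Fix a rational $\mu\in[30\eps,31\eps]$, and draw $k\in[d]$ uniformly. Each $e_j$ has label $0$, and the all-ones row has label $1$. The copies of $x/(2N)$ have labels $\pm1/(2N)$ in random order, with signs averaging to $\mu x_k$. Using $|t-s|\ge1-st$ for $s=\pm1$, we get
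\[
L(\beta)\ge\max\{1,\|\beta\|_1\}+\frac{1-\mu\beta_k}2,\qquad L(e_k)=1+\frac{1-\mu}2 .
\]
A $1+\eps$ approximation therefore satisfies $(\|\beta\|_1-1)_++\frac\mu2(1-\beta_k)\le\mu/20$. This implies $\beta_k\ge0.9$ and $\|\beta\|_1-\beta_k\le0.1$, so $\beta$ identifies $k$. For a fixed number of queries and $N\to\infty$, the answers approach independent coins of bias $\pm\mu$ in total variation. Each such coin carries $O(\mu^2)$ information about $k$. By Fano's inequality, $\Omega(\mu^{-2}\log d)$ queries are needed when $N$ is large enough.

(b) We reduce from \textsc{Partition}. Given positive integers $x_1,\ldots,x_k$ with sum $s$, let $A$ be the column consisting of $x_1,\ldots,x_k$ and $N$ entries equal to $1/(2N)$, where $N$ is odd. Let $\eps=1/(4N(s+1))$.

Suppose that no signed sum of the $x_i$ vanishes. For any labels, every slope of the loss on the first $k$ rows is then a nonzero integer, while the loss on the other rows is $\frac12$-Lipschitz. So the first $k$ labels determine the exact minimizer, and $\Mc(A,\eps,1/3)\le k$.

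Suppose instead that $\sum_i\sigma_ix_i=0$ for some signs. Give the first $k$ rows the labels $\sigma_ix_i$, and give the others arbitrary labels $\pm1/(2N)$. On $[-1,1]$ the loss is linear, with $L(0)=s+\frac12$. It decreases toward the majority sign of the last $N$ labels, at rate at least $1/(2N)$. By convexity, every $1+\eps$ approximation has that sign. Computing the majority of $N$ bits takes $\Omega(N)$ randomized queries, so $\Mc(A,\eps,1/3)=\Omega(N)$.

If $N$ is a sufficiently large polynomial in the input length, then the gap between the two cases exceeds $\big(n^{1/3}\log^c(1/\eps)\big)^2$.
\end{proof}

\end{document}
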